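\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\qed}{\hfill$\Box$\par\medbreak}

\begin{document}

\title{The Information Profiles of Exchangeable Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information profile of an exchangeable sequence lists the conditional
mutual informations $I_m$ between two of its terms given $m$ others.
We determine exactly which lists of finite numbers are profiles, both for
finite vectors on standard Borel spaces and for infinite processes on
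countable alphabets. For such a process, either $I_m=0$ for all $m\geq1$,
or $I_m\geq\rho^{m+1}$ for some $\rho>0$ and all $m\geq 0$, and there is no
other restriction. We also describe all finite-valued block entropy
sequences of these processes. On uncountable spaces the exponential lower
bound can fail. We replace it by a bound in terms of the total correlation
of $m+1$ terms, valid whenever this is finite and two terms are dependent
given a third. Its exponent is optimal up to an absolute constant.
\end{abstract}

\section{Introduction: Information in exchangeable sequences}

A finite or infinite sequence of random variables $X_1,X_2,\ldots$ is
{\em exchangeable} when reordering finitely many of its terms leaves its
law unchanged. The structure of infinite exchangeable sequences is
classical~\cite{definetti,hewitt-savage,kallenberg}.

\begin{theorem}[de Finetti, Hewitt and Savage]
\label{thm:dF}
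For each exchangeable process $\{X_k\;;\;k\geq1\}$ on a standard Borel
space $A$ there is a random probability measure $\Theta$ on $A$ such that,
given $\Theta$, the $X_k$ are independent and identically distributed
(i.i.d.) with law $\Theta$.
\end{theorem}

Write $X_i^j=(X_i,\ldots,X_j)$. We call the numbers
$$I_m:=I(X_1;X_2|X_3^{m+2}),\qquad m=0,1,2,\ldots,$$
the {\em information profile} of the sequence. Here $I_0=I(X_1;X_2)$, and
for a vector of length $n$ the profile ends at $I_{n-2}$. By the chain
rule, the profile determines the information between any two disjoint
groups of terms:
\begin{equation}
I(X_1^i;X_{i+1}^{i+l})=\sum_{a=0}^{i-1}\sum_{b=0}^{l-1}I_{a+b}.
\label{eq:chain}
\end{equation}
It also determines the {\em total correlations},
\begin{equation}
D_n:=D\big(P_{X_1^n}\big\|P_{X_1}^n\big)
=\sum_{j=1}^{n-1}I(X_1^j;X_{j+1})
=\sum_{m=0}^{n-2}(n-1-m)I_m,
\label{eq:TC}
\end{equation}
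where $D(\cdot\|\cdot)$ is relative entropy and logarithms are natural.
This paper asks which sequences of numbers are profiles.

\subsection{Information-theoretic background}

The question comes from the work of Berta, Gavalakis and
Kontoyiannis~\cite{BGK}. For an exchangeable vector $X_1^n$ and $k<n$,
they find a mixture $M$ of i.i.d.\ laws with
\begin{equation}
D\big(P_{X_1^k}\big\|M\big)\leq\frac{1}{n-k+1}\sum_{i=1}^kI(X_1^{i-1};X_k^n).
\label{eq:BGK}
\end{equation}
Their argument goes back to~\cite{brandao-harrow} and is related to the
pinning lemma~\cite{montanari,raghavendra-tan}. From~(\ref{eq:BGK}) they
recover Theorem~\ref{thm:dF} on compact metrisable spaces, provided that
\begin{equation}
I(X_1^{k-1};X_k^n)=o(n)\quad\mbox{as }n\to\infty,\quad\mbox{for every }k.
\label{eq:cond}
\end{equation}
They give examples in which these informations are bounded in $n$, and one
in which they are infinite. What can happen in between is not addressed.
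The later alphabet-free de Finetti bounds of~\cite{song,GJK} do not
involve mutual information, so they leave this question untouched.

Some facts about profiles can be read off from other work. Shannon's
inequalities say only that $I_m\geq0$. For a fixed number of variables,
they describe the {\em closure} of the set of entropy functions that are
invariant under all permutations~\cite{chen-yeung}. Sets of entropy
functions need not be closed, however, and exact descriptions are more
delicate~\cite{zhang-yeung,kaced-romashchenko}. For infinite sequences,
the growth of $I(\Theta;X_1^n)$ is well understood under parametric or
metric entropy assumptions~\cite{clarke-barron,haussler-opper}. With
finitely many hypotheses, the value of one more observation typically
falls exponentially~\cite{moscarini-smith}. Stationary processes with
rapidly growing block information are constructed in~\cite{debowski}.
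We know of no earlier characterisation of the profiles of exchangeable
vectors or processes.

\subsection{Which profiles occur?}

We consider only profiles all of whose entries are finite, and we give two
exact answers. The profiles of exchangeable vectors of length $n$ on
standard Borel spaces are the nonnegative lists that satisfy
$$I_m=0\ \Longrightarrow\ I_{m-1}=0,\qquad 2\leq m\leq n-2$$
(Theorem~\ref{thm:finite}). The profiles of exchangeable processes on
countable alphabets are the nonnegative sequences for which
$$\mbox{either}\quad I_m=0\ \mbox{ for all }m\geq1,
\qquad\mbox{or}\quad\inf_{m\geq0}I_m^{1/(m+1)}>0$$
(Theorem~\ref{thm:discrete}). In particular, (\ref{eq:cond}) can fail at
any speed while all the informations remain finite, and it can hold with
arbitrarily slow convergence. Corollary~\ref{cor:entropy} gives the
corresponding description of the block entropies $H(X_1^n)$.

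On uncountable spaces, the profile of a process can be as small as we like
along a subsequence without vanishing. Our most general result,
Theorem~\ref{thm:main}, shows that each such drop must be paid for by large
earlier entries. For an exchangeable vector of length $m+2\geq4$ on a
standard Borel space, with $D_{m+1}<\infty$,
\begin{equation}
I_m\geq\exp\Big\{-\frac{1000\,(D_{m+1}+2m)}{\kappa}\Big\},
\label{eq:intro}
\end{equation}
where $\kappa$, assumed positive, measures in total variation the
dependence between $X_2$ and $X_3$ given $X_1$. The alphabet size does not
appear, and by~(\ref{eq:TC}) the quantity $D_{m+1}$ involves only
$I_0,\ldots,I_{m-1}$. Theorem~\ref{thm:sharp} shows that the constant
$1000$ cannot be replaced by any number below $1/3$.

It follows from~(\ref{eq:intro}) that the characterisation for countable
alphabets extends to all standard Borel spaces when the profile is
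summable. We do not characterise the nonsummable profiles of processes on
uncountable spaces.

Our constructions use values of random polynomials over finite fields, as
in Shamir's secret sharing scheme~\cite{shamir}; similar configurations
are used in~\cite{kaced-romashchenko} to study conditional information
inequalities. The limiting case $I_m=0$ of~(\ref{eq:intro}) is akin to the
double Markovity lemma~\cite{csiszar-korner}.

\section{Information profiles}

\subsection{A general lower bound under exchangeability}

All alphabets are standard Borel, so regular conditional laws exist.
The total variation distance is $\|P-Q\|=\sup_F|P(F)-Q(F)|$, and Pinsker's
inequality reads $2\|P-Q\|^2\leq D(P\|Q)$. For an exchangeable sequence of
length at least three, set
$$\kappa:=\E\big\|P_{X_2,X_3|X_1}-P_{X_2|X_1}\times P_{X_3|X_1}\big\|.$$
Then $0\leq\kappa\leq1$, and $\kappa=0$ if and only if $I_1=0$.

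\begin{theorem}[Persistence of conditional dependence]
\label{thm:main}
Let $m\geq2$ and let $X_1^{m+2}$ be an exchangeable vector on a standard
Borel space $A$, with $D_{m+1}<\infty$ and $\kappa>0$. Then:
$$I_m\geq\exp\Big\{-\frac{1000\,(D_{m+1}+2m)}{\kappa}\Big\}.$$
\end{theorem}

The idea is as follows. If $I_m$ is extremely small, then $X_1^{m+1}$ is
close to an i.i.d.\ mixture whose component can be recovered very reliably
from $m$ samples. A component with log-density of size $T$ can then be
recovered from fewer samples, the saving being of order
$T^{-1}\log(1/I_m)$. Each sample saved contributes about $T$ to the total
correlation. This is more than $D_{m+1}$ allows, unless a single sample
already suffices, in which case $\kappa$ is small.

We may assume that $I_m<\infty$. Let $\pi$ be the law of $X_1$, and identify
measures that are absolutely continuous with respect to $\pi$ with their
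densities. Since $I(X_1^m;X_{m+1})<\infty$, the conditional law of $X_{m+1}$
given $X_1^m=x$ has a jointly measurable density $f(x)$, which we take to be
a probability density for every $x\in A^m$. Put
$$\Phi:=f(X_1^m),\qquad\beta:=2m^2\sqrt{2I_m}.$$
Given $X_1^m$, let $Y_0,Y_1,\ldots,Y_m$ be i.i.d.\ with density $\Phi$, and
let $\ell_i:=\log\Phi(Y_i)$. Conditional laws of $\Phi$ are understood as
images of conditional laws of $X_1^m$, so that densities may be evaluated
at points.

The three steps of the argument are contained in three lemmas.

\begin{lemma}
\label{lem:mixture}
We have $\|P_{Y_0^m}-P_{X_1^{m+1}}\|\leq\beta$ and
$\E\|\Phi-f(Y_1^m)\|\leq\beta$.
\end{lemma}

\noindent{\sc Proof. }
By Pinsker's inequality, each of $f(X_1^m)$ and $f(X_2^{m+1})$ is within
expected distance $\sqrt{I_m/2}$ of $P_{X_{m+2}|X_1^{m+1}}$. Hence
$$\E\|f(X_1^m)-f(X_2^{m+1})\|\leq\alpha:=\sqrt{2I_m}.$$
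Let $Z_1^m=X_1^m$ and, for $t=0,1,\ldots,m$ in turn, draw $Z_{t+m+1}$ from
$f(Z_{t+1}^{t+m})$. By induction and exchangeability, each window
$Z_{t+1}^{t+m+1}$ has the law of $X_1^{m+1}$. Therefore
$\E\|f(Z_{t+1}^{t+m})-\Phi\|\leq t\alpha$. Replacing the transition laws by
$\Phi$ one at a time, starting with the last, shows that the laws of
$Z_1^{2m+1}$ and $(X_1^m,Y_1^m,Y_0)$ are within
$\sum_{t=0}^mt\alpha\leq m^2\alpha$ of each other. This gives the first
claim, and also $\E\|\Phi-f(Y_1^m)\|\leq m\alpha+m^2\alpha\leq\beta$.
\qed

\begin{lemma}
\label{lem:early}
Let $1\leq s\leq m$, $j=m+1-s$ and $T>0$, and suppose that
$\beta\leq e^{-3sT}$. Then there is a measurable family of probability
densities $\psi(y)$, $y\in A^j$, such that:
$$\E\Big[\ind_{\{\ell_1\leq T\}}\|\Phi-\psi(Y_1^j)\|\Big]\leq8e^{-T}.$$
\end{lemma}

\noindent{\sc Proof. }
Write $G=\{\ell_1\leq T\}$ and $W=Y_2^j$, which is empty when $j=1$. Let
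$\Pi_W$ be the conditional law of $\Phi$ given $W$, and define
$$\varphi_T=\varphi\ind_{\{\varphi\leq e^T\}},\qquad
p_W(a)=\int\varphi_T(a)\,\Pi_W(d\varphi).$$
Given all the other variables, draw $\Phi'$ from the law
$\varphi_T(Y_1)\Pi_W(d\varphi)/p_W(Y_1)$, or from $\Pi_W$ if
$p_W(Y_1)=0$. Given $W$, the law of $(\Phi,\Phi',Y_1)$ restricted to $G$ is
\begin{equation}
\frac{\varphi_T(a)\varphi'_T(a)}{p_W(a)}\,
\Pi_W(d\varphi)\,\Pi_W(d\varphi')\,\pi(da),
\label{eq:replica}
\end{equation}
which is symmetric in $\varphi$ and $\varphi'$.

We first show that $\Phi$ and $\Phi'$ usually overlap. Put $w=e^{-3T}$ and
$\omega(\varphi,\varphi')=\int\min(\varphi,\varphi')\,d\pi$.
Under~(\ref{eq:replica}) the point $a$ has density $p_W$, so the set
$\{p_W(a)<e^{-T}\}$ has mass at most $e^{-T}$. Outside this set, the
fraction in~(\ref{eq:replica}) is at most
$e^{2T}\min(\varphi(a),\varphi'(a))$. Thus
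\begin{equation}
\Pr\big(G,\ \omega(\Phi,\Phi')<w\big)\leq e^{-T}+e^{2T}w=2e^{-T}.
\label{eq:overlap}
\end{equation}

Next, for $y\in A^j$ let $b(\varphi,y)$ be the probability that
$\|\varphi-f(y,z)\|>e^{-T}$, when $z$ consists of $s-1$ independent samples
from $\varphi$. Lemma~\ref{lem:mixture} and Markov's inequality give
$\E\,b(\Phi,Y_1^j)\leq\beta e^T$, and hence
\begin{equation}
\Pr\big(G,\ b(\Phi,Y_1^j)\geq w^{s-1}/2\big)
\leq2\beta e^{3sT-2T}\leq2e^{-T}.
\label{eq:reliable}
\end{equation}
By the symmetry of~(\ref{eq:replica}), the same holds for $\Phi'$.

Suppose that $\omega(\varphi,\varphi')\geq w$ and that $b(\varphi,y)$ and
$b(\varphi',y)$ are both less than $w^{s-1}/2$. The $(s-1)$-fold product of
$\min(\varphi,\varphi')$ has mass at least $w^{s-1}$, and it is dominated by
the corresponding products of $\varphi$ and of $\varphi'$. So for some $z$
the density $f(y,z)$ is within $e^{-T}$ of both $\varphi$ and $\varphi'$,
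and $\|\varphi-\varphi'\|\leq2e^{-T}$. Together
with~(\ref{eq:overlap}) and~(\ref{eq:reliable}), this yields
$\E[\ind_G\|\Phi-\Phi'\|]\leq8e^{-T}$. By convexity, the mean of the law
from which $\Phi'$ was drawn can serve as $\psi(Y_1^j)$.
\qed

\begin{lemma}
\label{lem:info}
Let $1\leq j\leq m$, $T\geq3$ and $\beta\leq e^{-T}$. Suppose that an event
$G$, determined by $(X_1^m,Y_1^j)$, and a measurable family of probability
densities $\psi$ satisfy $\E[\ind_G\|\Phi-\psi(Y_1^j)\|]\leq8e^{-T}$. Then:
$$\frac T4\Pr(G,\ \ell_0>T/2)\leq I(X_1^j;X_{j+1})+2.$$
\end{lemma}

\noindent{\sc Proof. }
Let $S(y)\subset A$ be the set on which the density $\psi(y)$ exceeds
$e^{T/4}$, so that $\pi(S(y))\leq e^{-T/4}$. The variational inequality
$D(P\|Q)\geq\int u\,dP-\log\int e^u\,dQ$, applied to
$u(y,a)=\frac T4\ind_{S(y)}(a)$, and Lemma~\ref{lem:mixture} give
$$I(X_1^j;X_{j+1})+\log2\geq\frac T4\Pr\big(X_{j+1}\in S(X_1^j)\big)
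\geq\frac T4\Big[\Pr\big(Y_0\in S(Y_1^j)\big)-\beta\Big].$$
On the set $F=\{\Phi>e^{T/2}\}\setminus S(Y_1^j)$ we have
$\psi(Y_1^j)\leq e^{-T/4}\Phi\leq\Phi/2$. The $\Phi$-measure of $F$ is
therefore at most $2\|\Phi-\psi(Y_1^j)\|$, and
$$\Pr\big(Y_0\in S(Y_1^j)\big)\geq\Pr(G,\ \ell_0>T/2)-16e^{-T}.$$
It remains to note that $\log2+\frac{17}{4}Te^{-T}\leq2$ for $T\geq3$.
\qed

\noindent{\sc Proof of Theorem~\ref{thm:main}. }
Let $K=D_{m+1}+2m$ and $B=150K/\kappa$, so that $B\geq3m$. Assume, for a
contradiction, that $\beta\leq e^{-3B}$.

For each $1\leq s\leq m$, apply Lemmas~\ref{lem:early} and~\ref{lem:info}
with $T=B/s$ and $j=m+1-s$. Adding the results and using~(\ref{eq:TC}),
\begin{equation}
\frac B4\,\E\sum_{s=1}^m\frac1s\,\ind_{\{\ell_1\leq B/s<2\ell_0\}}\leq K.
\label{eq:sum}
\end{equation}
Suppose that $\ell_1\leq\ell_0$ and $B/m<\ell_0\leq B$. Then $x=B/\ell_0$
lies in $[1,m)$, and every integer $s\in(x/2,x]$ contributes to the sum.
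There are at least $\lfloor x\rfloor/2$ such integers, each at most
$\lfloor x\rfloor$, so the sum is at least $1/2$. As $(\ell_0,\ell_1)$ is
exchangeable, (\ref{eq:sum}) implies that
$$\Pr\big(B/m<\max(\ell_0,\ell_1)\leq B\big)\leq16K/B.$$
By Lemma~\ref{lem:mixture}, we may also apply Lemma~\ref{lem:info} with
$j=m$, $T=2B$, $\psi=f$ and $G$ the sure event. This gives
$\Pr(\ell_0>B)\leq2K/B$, and altogether
$$\Pr(\ell_1>B/m)\leq20K/B.$$

Now take $\psi$ from Lemma~\ref{lem:early} with $s=m$ and $T=B/m$. It
depends on one sample only, and
$$\E\|\Phi-\psi(Y_1)\|\leq20K/B+8e^{-B/m}\leq24K/B.$$
Hence the law of $(Y_1,Y_2,Y_0)$ is within $48K/B$ of the law of $Y_1$
followed by two independent samples from $\psi(Y_1)$. Using
Lemma~\ref{lem:mixture} once for the triple and once for $Y_1$,
$$\Delta:=\E\big\|P_{X_2,X_3|X_1}-\psi(X_1)\times\psi(X_1)\big\|
\leq48K/B+2\beta\leq49K/B.$$
Taking marginals gives $\E\|P_{X_i|X_1}-\psi(X_1)\|\leq\Delta$ for $i=2,3$.
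So $\kappa\leq3\Delta\leq147K/B<\kappa$, a contradiction.

We conclude that $8m^4I_m=\beta^2>e^{-900K/\kappa}$. Since
$8m^4\leq e^{200m}\leq e^{100K/\kappa}$, the theorem follows.
\qed

\subsection{Explicit characterisations}

We will build examples using three operations that preserve
exchangeability.
\begin{itemize}
\item[(P)] {\em Products.} If independent sequences are run side by side,
their profiles add.
\item[(C)] {\em Constants.} Appending one independent discrete variable $Z$
to every term adds $H(Z)$ to $I_0$ and leaves the other entries unchanged.
Every number in $[0,\infty)$ is the entropy of some $Z$ with finitely many
values.
\item[(M)] {\em Disjoint mixtures.} Take countably many sequences on
disjoint alphabets, with profiles $I^{(j)}$, and select one by an
independent label $J$ with law $(p_j)$. As each term reveals $J$,
$$I_0=H(J)+\sum_jp_jI_0^{(j)},\qquad
I_m=\sum_jp_jI_m^{(j)}\quad(m\geq1).$$
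\end{itemize}

\begin{theorem}[Profiles of finite vectors]
\label{thm:finite}
Let $n\geq2$ and $c_0,\ldots,c_{n-2}\in[0,\infty)$. These numbers form the
profile of an exchangeable vector $X_1^n$ on some standard Borel space if
and only if, for each $2\leq m\leq n-2$, $c_m=0$ implies $c_{m-1}=0$.
In that case the alphabet can be taken finite.
\end{theorem}

\noindent{\sc Proof. }
Suppose the profile is finite and $I_m=0$ for some $m\geq2$. Given
$X_5^{m+2}$, the vector $X_1^4$ is almost surely exchangeable. The value of
$I_2$ for this conditional law has mean $I_m=0$, and the value of $D_3$ has
mean $2I_{m-2}+I_{m-1}<\infty$. By Theorem~\ref{thm:main}, the conditional
law almost surely has $\kappa=0$. Hence $I_{m-1}=0$.

Conversely, suppose the condition holds, so that
$E=\{j\geq1:c_j>0\}$ is a final segment of $\{1,\ldots,n-2\}$. If $E$ is
empty, (C) suffices. Otherwise, fix a large prime $q>n$. For $j\in E$ and
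$0\leq x\leq2c_j$, define an exchangeable vector on $\F_q$ as follows. With
probability $p=x/\log q$ its $i$th term is $g(\sigma(i))$, where $g$ is a
uniform polynomial of degree at most $j$ and $\sigma$ is an independent
uniform permutation of $\{1,\ldots,n\}$. With the remaining probability,
its terms are i.i.d.\ uniform.

Any $j+1$ terms are independent, so $I_m=0$ for $m<j$. Let $L$ equal
$\sigma$ in the first case and a fixed symbol in the second. Then
$$H(X_1^k|L)=k\log q-x(k-j-1)_+,\qquad
0\leq H(X_1^k)-H(X_1^k|L)\leq H(L).$$
Since $I_m=2H(X_1^{m+1})-H(X_1^m)-H(X_1^{m+2})$, it follows that
$$\big|I_m-x\ind_{\{m=j\}}\big|\leq2H(L)=2h_2(p)+2p\log n!,$$
where $h_2$ is the binary entropy function. The right-hand side tends to
zero as $q\to\infty$, uniformly in $x\in[0,2c_j]$.

Take the product of these vectors over $j\in E$, with parameters
$x=(x_j)$, and let $\Gamma(x)$ be its profile restricted to $E$. The other
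entries of the profile vanish. The map $\Gamma$ is continuous on the box
$\prod_{j\in E}[0,2c_j]$, and for large $q$ the map
$x\mapsto x-\Gamma(x)+(c_j)_{j\in E}$ sends the box into itself. By
Brouwer's theorem it has a fixed point, at which
$\Gamma(x)=(c_j)_{j\in E}$. Finally, (C) supplies $c_0$.
\qed

For processes on a discrete (finite or countably infinite) alphabet, there
is also a restriction on the rate of decay.

\begin{theorem}[Profiles of discrete processes]
\label{thm:discrete}
A sequence $c_0,c_1,\ldots\in[0,\infty)$ is the profile of an exchangeable
process on some discrete alphabet if and only if one of the following holds:
\begin{itemize}
\item[{\rm(i)}] $c_m=0$ for all $m\geq1$;
\item[{\rm(ii)}] there is a $\rho>0$ such that $c_m\geq\rho^{m+1}$ for all
$m\geq0$.
\end{itemize}
\end{theorem}

The proof uses processes whose profile is concentrated at one index, with
an exponential tail that can be made as steep as we wish.

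\begin{lemma}
\label{lem:poly}
Let $1\leq j<N\leq q$, with $q$ a prime power. Let $g$ be a uniform
polynomial of degree at most $j$ over $\F_q$, and let $U_1,U_2,\ldots$ be
i.i.d.\ uniform on an $N$-point subset of $\F_q$, independently of $g$.
The process $X_i=(U_i,g(U_i))$ has profile $I_m=w_m\log q$, where
$w_m=w_m(j,N)\in[0,1]$ does not depend on $q$, and:
$$w_m\leq\frac1N\quad(m<j),\qquad
\lim_{N\to\infty}w_j=1,\qquad
w_m\leq\big(jN^{-1/(j+1)}\big)^m\quad(m>j).$$
\end{lemma}

\noindent{\sc Proof. }
Each $U_i$ is independent of all terms other than $X_i$, so by the chain
rule
$$I_m=I\big(g(U_1);g(U_2)\,\big|\,U_1,U_2,X_3^{m+2}\big).$$
The values of $g$ at any $j+1$ points are independent and uniform, and they
determine $g$. Let $R$ be the number of distinct points among $U_3^{m+2}$,
and call the other points new. For fixed values of the conditioning
variables, the information equals $\log q$ if $R<j$ and $U_1=U_2$ is new,
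or if $R=j$ and both $U_1$ and $U_2$ are new. Otherwise it is zero. Thus
$$w_m=\frac1N\,\E\big[(1-R/N)\ind_{\{R<j\}}\big]+(1-j/N)^2\Pr(R=j).$$
The first two claims follow. For $m>j$ we have
$w_m\leq\Pr(R\leq j)\leq N^j(j/N)^m$, and $m-j\geq m/(j+1)$.
\qed

\noindent{\sc Proof of Theorem~\ref{thm:discrete}. }
We begin with necessity. Let $\Theta$ be as in Theorem~\ref{thm:dF}. For a
measurable set $F$, the conditional covariance of $\ind_F(X_1)$ and
$\ind_F(X_2)$ given $X_3^{m+2}$ equals the conditional variance of
$\Theta(F)$. By the inequalities of Pinsker and Jensen,
\begin{equation}
I_m\geq2\Big(\E\,\Var\big(\Theta(F)\,\big|\,X_3^{m+2}\big)\Big)^2.
\label{eq:var}
\end{equation}
If, for every symbol $a$, the measure $\Theta$ is almost surely constant on
$\{\Theta(a)>0\}$, then any one term determines $\Theta$, and (i) holds.
Otherwise there are symbols $a,b$, a number $t$, and a $\delta\in(0,1)$
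such that each of the events
$$\{\Theta(a)\geq\delta,\ \Theta(b)\geq t+\delta\},\qquad
\{\Theta(a)\geq\delta,\ \Theta(b)\leq t-\delta\}$$
has probability at least $\delta$. Keeping only the outcome
$X_3^{m+2}=(a,\ldots,a)$,
$$\E\,\Var\big(\Theta(b)\,\big|\,X_3^{m+2}\big)
\geq\min_{y\in\mathbb R}\E\big[\Theta(a)^m(\Theta(b)-y)^2\big]
\geq\delta^{m+3}.$$
By~(\ref{eq:var}), (ii) holds with $\rho=\delta^6$.

For sufficiency, case (i) is covered by (C), so assume (ii). For $j\geq1$
put $v_{j,m}=w_m(j,N_j)/w_j(j,N_j)$. By Lemma~\ref{lem:poly} and (ii), we
can choose $N_j\geq j+2$ so large that $w_j(j,N_j)\geq1/2$ and
\begin{equation}
c_jv_{j,m}\leq2^{-j-1}c_m\quad\mbox{for all }m\geq0\mbox{ with }m\neq j.
\label{eq:dominant}
\end{equation}
Indeed, there are only finitely many $m<j$, while for all $m>j$ it is
enough that $jN_j^{-1/(j+1)}\leq\rho\min\{1,\,2^{-j-2}\rho/c_j\}$.

On the box $\prod_{m\geq1}[0,c_m]$, with the complete metric
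$\sup_m|x_m-x'_m|/c_m$, consider the map
$$x\longmapsto\Big(c_m-\sum_{j\geq1,\,j\neq m}x_jv_{j,m}\Big)_{m\geq1}.$$
By~(\ref{eq:dominant}) it sends the box into itself and is Lipschitz with
constant $1/2$. Its fixed point satisfies
\begin{equation}
\sum_{j\geq1}x_jv_{j,m}=c_m\quad(m\geq1),\qquad
\sum_{j\geq1}x_jv_{j,0}\leq c_0/2.
\label{eq:solved}
\end{equation}

The field sizes are still free. Given a small $\eta>0$, choose primes
$q_j\geq N_j$ so large that
\begin{equation}
p_j:=\frac{x_j}{w_j(j,N_j)\log q_j}\leq\frac{\eta\,2^{-j}}{\log N_j},
\qquad j\geq1,
\label{eq:weights}
\end{equation}
and let $p_0=1-\sum_{j\geq1}p_j$. Form the disjoint mixture that selects
the process of Lemma~\ref{lem:poly} with parameters $(j,N_j,q_j)$ with
probability $p_j$, and a one-symbol process with probability $p_0$. Since
$p_j\leq\eta2^{-j}$ for $j\geq1$, we have $H(J)\leq c_0/2$ once $\eta$ is
small. By (M) and~(\ref{eq:solved}), the mixture has $I_m=c_m$ for all
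$m\geq1$ and $I_0\leq c_0$. An application of (C) raises $I_0$ to $c_0$.
\qed

The same construction controls the entropy rate, which leads to an exact
description of block entropies.

\begin{corollary}[Block entropies]
\label{cor:entropy}
Let $H_0=0$ and let $H_1,H_2,\ldots$ be real numbers. There is an
exchangeable process on a discrete alphabet with $H(X_1^n)=H_n$ for all $n$
if and only if $(H_n)_{n\geq0}$ is nondecreasing and concave, and either
it is affine for $n\geq1$, or:
$$\lim_{n\to\infty}\frac{H_n}{n}>0\qquad\mbox{and}\qquad
\inf_{n\geq1}\,(2H_n-H_{n-1}-H_{n+1})^{1/n}>0.$$
\end{corollary}

\noindent{\sc Proof. }
Put $c_m=2H_{m+1}-H_m-H_{m+2}$ and $h=\lim H_n/n$. Block entropies are
nondecreasing and concave, and $(c_m)$ is then the profile. Moreover
$h\geq H(X_1|\Theta)$, so $h=0$ forces all the terms to be equal, which is
an affine case. Necessity now follows from Theorem~\ref{thm:discrete}.

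An affine sequence is realised by applying (C) to an i.i.d.\ process. In
the other case, use the process just constructed, with $\eta\leq h$. It has
$H(X_1)<\infty$, because $\sum_jc_j=H_1-h$ is finite and
$p_j\log(N_jq_j)\leq4c_j$. By dominated convergence
and~(\ref{eq:weights}), its entropy rate is $\sum_jp_j\log N_j\leq h$.
Taking a product with a suitable i.i.d.\ process raises the rate to $h$ and
does not change the profile. The resulting block entropies have the same
initial value, second differences and limiting slope as $(H_n)$, so the two
sequences agree.
\qed

When $I(X_1;X_2^n)$ is bounded in $n$, the alphabet need not be discrete.

\begin{corollary}[Summable profiles on general spaces]
A summable nonnegative sequence is the profile of an exchangeable process
on some standard Borel space if and only if it satisfies {\rm(i)} or
{\rm(ii)} of Theorem~\ref{thm:discrete}.
\end{corollary}

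\noindent{\sc Proof. }
Only necessity needs proof. Inequality~(\ref{eq:var}) holds on any standard
Borel space. Applied to the sets of a countable generating algebra, it
shows that $\Theta$ is a function of a single term if $I_0=0$ or $I_1=0$,
and then (i) holds. Otherwise $I_0$, $I_1$ and $\kappa$ are positive. As
$D_{m+1}\leq m\sum_jI_j$, Theorem~\ref{thm:main} gives (ii).
\qed

\subsection{Examples}

By~(\ref{eq:chain}),
$$I(X_1^{k-1};X_k^n)\leq(k-1)I(X_1;X_2^n)=(k-1)\sum_{m=0}^{n-2}I_m.$$
So condition~(\ref{eq:cond}) needs to be checked only for $k=2$, where it
says that the profile tends to zero in the Ces\`aro sense. The first
example shows that this is not a consequence of finiteness.

\medskip

\noindent{\bf Example 1. }
By Theorem~\ref{thm:discrete}, there is an exchangeable process on
$\mathbb N$ with $I_m=1$ for all $m$. We may regard it as a process on the
compact metrisable space $\mathbb N\cup\{\infty\}$. It satisfies
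$$I(X_1^{k-1};X_k^n)=(k-1)(n-k+1),$$
and the right-hand side of~(\ref{eq:BGK}) equals $k(k-1)/2$ for every
$n>k$.

\medskip

\noindent{\bf Example 2. }
Let $0=G_1\leq G_2\leq\cdots$ be any nondecreasing real sequence, and let
$\epsilon>0$. Apply Theorem~\ref{thm:discrete} to
$c_m=G_{m+2}-G_{m+1}+\rho^{m+1}$, with $\rho=\epsilon/(1+\epsilon)$. This
gives an exchangeable process on $\mathbb N$ for which
$$G_n\leq I(X_1;X_2^n)\leq G_n+\epsilon,\qquad n\geq2.$$
Thus, for $k=2$, the bound~(\ref{eq:BGK}) can tend to zero arbitrarily
slowly, or to infinity arbitrarily fast.

\subsection{Optimality of the lower bound}

Our last result shows that the exponent in Theorem~\ref{thm:main} has the
right order, and that Theorem~\ref{thm:discrete} does not extend to all
standard Borel spaces.

\begin{theorem}[Arbitrarily deep drops]
\label{thm:sharp}
Let $0<\gamma\leq1/2$ and let $(\epsilon_m)$ be any positive sequence. There
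is an exchangeable process on a compact metrisable space, with every $I_m$
finite and with $\kappa=\gamma$, such that for all $m\equiv2\pmod3$:
$$I_m\leq\min\Big\{\epsilon_m,\
\exp\Big(-\frac{D_{m+1}+2m}{3\kappa}\Big)\Big\}.$$
\end{theorem}

\noindent{\sc Proof. }
Let $j_t=3t-2$ for $t\geq1$, and let $8\leq q_1<q_2<\cdots$ be powers of
two, each sufficiently large in terms of its predecessors. In particular,
we require that $q_t>j_t$ and $\sum_{u>t}(\log q_u)/q_u\leq1/q_t$.

Let $V_t$ be the set of polynomials of degree at most $j_t$ over
$\F_{q_t}$. For $t\geq2$, fix a map $\lambda_t$ from $\F_{q_t}$ onto
$V_{t-1}$ whose fibres have equal size. Choose $g_1$ uniformly in $V_1$.
Given $g_1,\ldots,g_{t-1}$, choose the coefficient of degree $j_t$ of $g_t$
uniformly in $\lambda_t^{-1}(g_{t-1})$, and its other $j_t$ coefficients
independently and uniformly. Then $g_t$ is uniform in $V_t$, and it
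determines $g_1,\ldots,g_{t-1}$. With independent uniform
$U_{i,t}\in\F_{q_t}$, set
$$X_i=\big(U_{i,t},\,g_t(U_{i,t})\big)_{t\geq1}
\in\prod_{t\geq1}\F_{q_t}^2.$$
We call the $t$th coordinate level $t$. Taken alone, it is the process of
Lemma~\ref{lem:poly} with $j=j_t$ and $N=q=q_t$.

The values of $g_t$ at any $j_t$ distinct points are independent and
uniform even when $g_1,\ldots,g_{t-1}$ are given. Hence, for
$n\leq j_{t+1}$, the vector $X_1^n$ splits into independent parts: the
first $t$ levels together, and each later level separately. By (P) and
Lemma~\ref{lem:poly}, the levels after $t$ contribute at most $1/q_t$ to
each $I_m$ with $m+2\leq j_{t+1}$. In particular, every $I_m$ is finite.

Take $m=j_t+1=3t-1$, so that $m+2=j_{t+1}$, and put
$a_t=2\sum_{u<t}\log q_u$. If the points $U_{3,t},\ldots,U_{m+2,t}$ are
distinct, then the conditioning terms determine $g_1,\ldots,g_t$, and the
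first $t$ levels contribute nothing. Otherwise, which has probability at
most $m^2/q_t$, they contribute at most the logarithm of their alphabet
size. Therefore
\begin{equation}
I_m\leq\frac{m^2(a_t+2\log q_t)+1}{q_t}.
\label{eq:drop}
\end{equation}
The total correlation of the first $t$ levels of $X_1^{m+1}$ exceeds that
of level $t$ by at most $(m+1)a_t$. So, by~(\ref{eq:TC}) and
Lemma~\ref{lem:poly},
\begin{equation}
D_{m+1}\leq(m+1)a_t+\Big(1+\frac{m^2}{q_t}\Big)\log q_t+\frac{m^2}{q_t}.
\label{eq:cost}
\end{equation}
As $q_t\to\infty$ with its predecessors fixed, (\ref{eq:drop})
and~(\ref{eq:cost}) give $\log(1/I_m)\geq(1-o(1))\log q_t$ and
$D_{m+1}\leq(1+o(1))\log q_t$. We can thus choose the $q_t$ successively so
that
\begin{equation}
I_m\leq\epsilon_m\quad\mbox{and}\quad
\log\frac1{I_m}\geq\frac23D_{m+1}+\frac m\gamma,
\qquad m=3t-1,\ t\geq1.
\label{eq:undiluted}
\end{equation}

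Let $\kappa_0$ be the value of $\kappa$ for this process. The level-one
points of $X_1,X_2,X_3$ always lie on the graph of an element of $V_1$. If
instead $X_2$ and $X_3$ are drawn independently given $X_1$, this has
probability at most $4/q_1$: two first coordinates coincide with
probability at most $3/q_1$, and otherwise the three second coordinates
are independent and uniform. Hence $\kappa_0\geq1/2$.

Finally, let $p=\gamma/\kappa_0\leq2\gamma$. Run the process with
probability $p$, and otherwise set every term equal to one new, isolated
symbol. The new process has $\kappa=p\kappa_0=\gamma$. By (M), its profile
and total correlations satisfy $I'_m=pI_m$ for $m\geq1$, and
$$D'_{m+1}+2m=pD_{m+1}+mh_2(p)+2m\leq2\gamma D_{m+1}+3m.$$
The claim follows from~(\ref{eq:undiluted}).
\qed

\end{document}
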